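\documentclass{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\title{Path Kernel Formulas for Curvature-Guided Batch Selection:\\ Flat Batches Can Lead to Sharp Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mini-batch noise moves an overparameterized model along its set of minimizers, and so helps decide which minimum is reached. Guo, He and Morel recently derived second-order path kernel formulas for this noise. They also experimented with a rule that exploits it: draw $m$ batches, and keep the one whose update gives the smallest, or the largest, top Hessian eigenvalue. We ask which minima this rule selects. For large batches and any stable learning rate, we prove a path kernel formula that stays valid while the model travels a distance of order one along the minimizers. It shows that choosing the flattest batch and choosing the sharpest batch give the same limiting path. The lasting effect of both is to remove part of the sampling noise. Near the stability threshold, under a nondegeneracy condition, this slows the decrease of sharpness whatever the architecture. Tossing a coin between the two rules speeds it up. For a linear network with one hidden unit we compute the final minimum. As $m$ grows, the flat rule approaches the largest stable sharpness, while the coin toss approaches the flattest minimum.
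\end{abstract}

\section{Introduction}
A trained network's predictions depend on the path followed by its parameters. Domingos~\cite{domingos} expressed this for gradient flow by the formula
\[
f(x,\Theta_T)=f(x,\Theta_0)-\frac1N\sum_{n=1}^N\int_0^T
\bigl\langle\nabla_\Theta f(x,\Theta_t),\nabla_\Theta f(x_n,\Theta_t)\bigr\rangle
\frac{\partial\ell}{\partial f}\bigl(f(x_n,\Theta_t),y_n^*\bigr)\,dt .
\]
Guo, He and Morel extended it to stochastic gradient descent (SGD)~\cite{ghm1}, and then to second order in the learning rate~\cite{ghm2}. Two terms appear at that order. One is a kernel weighted by the Hessian of the loss $L$. The other couples the Hessian of the prediction with the covariance of the batch gradient.

These formulas concern uniformly drawn batches. The experiments of~\cite[Section 5.3]{ghm2} go further. At each step, $m$ candidate batches are drawn, the sharpness $\lambda_{\max}(\nabla^2L)$ is evaluated after each candidate update, and the smallest or largest value wins. We call these the \emph{flat rule} and the \emph{sharp rule}. In short runs the sharp rule gave more sensitive predictions, which the authors read as evidence linking flat minima to stability. The rules themselves were not analyzed. This leaves a basic question: \emph{does choosing flat batches lead to flat minima?}

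For ordinary SGD, the choice among minima is well studied. Label noise creates a slow drift along the manifold of minimizers~\cite{blanc,damian}. Li, Wang and Arora~\cite{lwa} identified the limiting motion for general noise using the theory of Katzenberger~\cite{katz}, and further kinds of noise injection are treated in~\cite{shalova}. In these works the perturbation of the gradient is centered, at least to leading order. A selected batch of size $B$ has a bias of order $B^{-1/2}$. This bias is discontinuous in the parameters and much larger than the drift of order $B^{-1}$ that one wants to compute. Other selection rules have been studied as ways to accelerate training~\cite{ordered,greats}, but we know of no description of the minima reached by look-ahead selection.

We find that the bias, which is the purpose of the rule, has no lasting effect. What lasts is a side effect: the best of $m$ draws varies less than a single draw. This loss of variance is familiar in genetics~\cite{bulmer} and in evolution strategies~\cite{beyer}. It is also known that the shape of the noise influences sharpness~\cite{xu,liao}, and that oscillation across a valley flattens it~\cite{arora,bartlett,orvieto}. We show how these mechanisms determine the outcome of batch selection. Our contributions are the following.
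\begin{itemize}
\item We prove a long-time path kernel formula for rank-based selection with any smooth score, at a fixed learning rate, with error $B^{-1/2}$ up to logarithms (Theorem~\ref{thm:main}). The flat and sharp rules obey the same formula. Under small label noise, their drifts agree for every batch size (Theorem~\ref{thm:small}).
\item We show that both rules flatten more slowly than plain SGD near the stability threshold (Proposition~\ref{prop:edge}). On deep diagonal networks with small steps, they leave every nonzero Hessian eigenvalue larger (Proposition~\ref{prop:diag}).
\item We show that a random mixture of the two rules has the opposite effect, as in Parrondo's paradox~\cite{parrondo}.
\item We solve a linear network exactly. There the flat rule ends at a sharper minimum than plain SGD, and its final sharpness tends to the stability threshold as $m\to\infty$ (Theorem~\ref{thm:example}).
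\end{itemize}
Section~\ref{sec:prelim} defines the rules and the setting, and Section~\ref{sec:main} proves the formula. Section~\ref{sec:impl} draws its consequences for sharpness. Section~\ref{sec:example} treats the solvable example, and Section~\ref{sec:concl} concludes. The appendices contain the extension to small batches and two lemmas.

\section{Preliminaries}\label{sec:prelim}
\subsection{Learning models and selection rules}
Let $f(x,\cdot)$ and the sample losses $\ell_n(\Theta)=\ell(f(x_n,\Theta),y_n^*)$ be smooth on $\R^d$, and let $L=\frac1N\sum_n\ell_n$. A batch $\cB$ consists of $B$ indices drawn uniformly with replacement, and $L_\cB=\frac1B\sum_{n\in\cB}\ell_n$. Fix a learning rate $\eta>0$, an integer $m\ge2$ and a continuous \emph{score} $S:\R^d\to\R$. The main example is $S=\lambda_{\max}(\nabla^2L)$, which is smooth wherever the top eigenvalue is simple.

\begin{definition}[Selection rule]
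At step $k$, draw independent batches $\cB_1,\dots,\cB_m$. Sort the candidates $\Theta_k-\eta\nabla L_{\cB_i}(\Theta_k)$ by increasing score, breaking ties by index. Let $\Theta_{k+1}$ be the candidate of rank $j_k$. The ranks $j_k$ are independent of each other and of the batches, and the law of $j_k$ depends only on the parity of $k$.
\end{definition}

Three numbers summarize a rule. Let $\zeta_{(1)}\ge\dots\ge\zeta_{(m)}$ be the ordered values of $m$ independent standard Gaussians, independent of the ranks. Define $\mu,\alpha,v$ by
\[
\mu_k:=\E\,\zeta_{(j_k)}=\mu+(-1)^k\alpha,\qquad v_k:=\operatorname{Var}\zeta_{(j_k)},\qquad v:=\tfrac12(v_0+v_1).
\]
Write $E_m$ and $V_m$ for the mean and variance of the maximum $\zeta_{(1)}$. We compare five rules.
\begin{center}
\begin{tabular}{llccc}
\toprule
Rule & Rank $j_k$ & $\mu$ & $v$ & $\alpha$\\
\midrule
plain SGD & uniform & $0$ & $1$ & $0$\\
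flat & $1$ & $E_m$ & $V_m$ & $0$\\
sharp & $m$ & $-E_m$ & $V_m$ & $0$\\
coin & $1$ or $m$, equally likely & $0$ & $V_m+E_m^2$ & $0$\\
alternating & $1,m,1,m,\dots$ & $0$ & $V_m$ & $E_m$\\
\bottomrule
\end{tabular}
\end{center}
By Lemma~\ref{lem:order}, $V_m<1$, and $V_m+E_m^2>1$ when $m\ge3$. It is classical that $E_m\sim\sqrt{2\log m}$ and $V_m=O(1/\log m)$~\cite{david,boucheron}.

\subsection{The manifold of minimizers and its kernels}
We express overparameterization by requiring that the sample losses depend on fewer than $d$ effective parameters.

\begin{assumption}\label{ass}
On an open set $U\subset\R^d$ we have $\ell_n=h_n\circ F$. Here the $h_n$ are smooth, and $F:U\to\R^r$, $r<d$, is smooth with Jacobian $J$ of rank $r$. The mean $h=\frac1N\sum_nh_n$ satisfies $\nabla h(0)=0$ and $\nabla^2h(0)=I$.
\end{assumption}

Any nondegenerate local minimum of $h$ takes this form after an affine change of $F$. The assumption covers reparameterized linear models with noisy labels. It also covers any smooth network with square loss that fits the mean label at each of $r<d$ distinct inputs, provided its gradient kernel matrix on those inputs is nonsingular. In that case $F$ is the vector of rescaled residuals.

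The set $\cM=F^{-1}(0)$ is a manifold of local minimizers. Let $P$ be the orthogonal projection onto its tangent space, and let $\Pi$ be the nearest-point projection onto $\cM$. At $z\in\cM$, set
\[
K=JJ^\top,\qquad \Gamma=\frac1N\sum_{n=1}^N\nabla h_n(0)\nabla h_n(0)^\top,\qquad q=J\nabla S,\qquad \gamma=\frac{\Gamma q}{\sqrt{q^\top\Gamma q}} .
\]
Thus $K$ is the gradient kernel matrix of $F$, and $J^\top\Gamma J/B$ is the covariance of the batch gradient. Since $\nabla^2L=J^\top J$ on $\cM$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ of $K$ are the nonzero Hessian eigenvalues. By Cauchy--Schwarz, $\gamma\gamma^\top\preceq\Gamma$.

\begin{definition}[Regular point]
A point $z\in\cM$ is \emph{regular} if $S$ is smooth near $z$, $q^\top\Gamma q>0$, and $\eta\lambda_1<2$.
\end{definition}

At a regular point, define the vector $b$ and the operator $\cL$ on $r\times r$ matrices by
\[
b=(2I-\eta K)^{-1}\gamma,\qquad \cL(X)=KX+XK-\eta KXK .
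\]
The eigenvalues $\lambda_i+\lambda_j-\eta\lambda_i\lambda_j$ of $\cL$ are positive, so $\cL^{-1}$ depends smoothly on $z$.

\begin{definition}[Tangential curvature kernels]
For $z\in\cM$ and an $r\times r$ matrix $W$, let
\[
K^{ij}_z(x)=\nabla_\Theta f(x,z)^\top P\,\nabla^2F_i\,\nabla F_j,
\qquad
\cT_z[W]=P\sum_{i,j}W_{ij}\nabla^2F_i\,\nabla F_j .
\]
\end{definition}
The $K^{ij}$ are Hessian-weighted inner products of gradients, like the curvature kernel of~\cite{ghm2}. For symmetric $W$, the product rule gives
\begin{equation}\label{eq:sym}
\cT_z[W]=\frac12\sum_{i,j}W_{ij}\,P\nabla\langle\nabla F_i,\nabla F_j\rangle .
\end{equation}

\section{Main Results}\label{sec:main}
We proceed in two stages.
\begin{itemize}
\item We compute the mean and covariance of the selected gradient (Lemma~\ref{lem:moments}). Selection changes both only in the direction $\gamma$.
\item We show that the mean cancels from the motion along $\cM$, and we identify what remains (Theorem~\ref{thm:main}).
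\end{itemize}
Assumption~\ref{ass} is in force from now on. We write $\eps=B^{-1/2}$ and $\Lambda=\log B$. The symbol $\tO(\eps^a)$ denotes a quantity bounded by $C\eps^a\Lambda^C$, where $C$ is deterministic and independent of $B$ and of the step. The history before step $k$ is $\cF_k$.

\subsection{Mean and covariance of the selected batch}
For $\Theta_k\in U$, the candidate gradients are
\[
\nabla L_{\cB_i}(\Theta_k)=J(\Theta_k)^\top\bigl(\nabla h(F(\Theta_k))+\eps\xi^i\bigr),
\qquad
\xi^i=\frac1{\sqrt B}\sum_{n\in\cB_i}(\nabla h_n-\nabla h)(F(\Theta_k)).
\]
Let $\xi_k$ be the vector $\xi^i$ of the selected candidate.

\begin{lemma}[Moments of the selected noise]\label{lem:moments}
Suppose that $z=\Pi(\Theta_k)$ lies in a fixed compact set of regular points and that $\Theta_k-z=\tO(\eps)$. Then, with $\gamma=\gamma(z)$,
\[
\E[\xi_k\mid\cF_k]=\mu_k\gamma+\tO(\eps),\qquad
\operatorname{Cov}(\xi_k\mid\cF_k)=\Gamma+(v_k-1)\gamma\gamma^\top+\tO(\eps).
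\]
\end{lemma}

\begin{proof}
Condition on $\cF_k$. The $\xi^i$ are independent and centered, with covariance $\Gamma'=\Gamma+\tO(\eps)$. They are uniformly sub-Gaussian by Hoeffding's inequality. Hence all of them have norm at most $\Lambda$, except with probability $O(e^{-c\Lambda^2})$. In that case Taylor's formula shows that candidate $i$ has score
\begin{equation}\label{eq:score}
S\bigl(\Theta_k-\eta\nabla L(\Theta_k)\bigr)-\eta\eps\bigl(\langle q,\xi^i\rangle+\tO(\eps)\bigr).
\end{equation}

We use the multivariate Berry--Esseen theorem~\cite{bentkus}. If $X_1,\dots,X_B\in\R^D$ are i.i.d., centered and have identity covariance, then on every convex set the law of $B^{-1/2}\sum X_l$ differs from the standard Gaussian law by at most $C_D\,\E|X_1|^3B^{-1/2}$. Apply this to $(\xi^1,\dots,\xi^m)$, whitened on the range of $\Gamma'$. Each centered sample gradient $X$ satisfies $XX^\top\preceq N\Gamma'$, so the whitened summands have norm at most $\sqrt{mN}$. Every convex event therefore has its Gaussian probability up to $O(\eps)$.

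Since $q^\top\Gamma'q$ is bounded below, each slab $|\langle q,\xi^i-\xi^{i'}\rangle|\le\tO(\eps)$ with $i\ne i'$ has probability $\tO(\eps)$. Outside these slabs, \eqref{eq:score} shows that sorting by increasing score is sorting by decreasing $\langle q,\xi^i\rangle$.

Fix a unit vector $e$. The event that the $\langle q,\xi^i\rangle$ are in a given strict order, and that a given candidate has $\langle e,\xi^i\rangle\le t$, is convex. Summing over orders and ranks, we find that the distribution function of $\langle e,\xi_k\rangle$ is within $\tO(\eps)$ of the one obtained from Gaussian candidates sorted by $\langle q,\cdot\rangle$. Both laws are sub-Gaussian. Integrating over $|t|\le\Lambda$ then shows that their first two moments differ by $\tO(\eps)$.

For Gaussian candidates, write $\xi^i=\zeta_i\gamma'+\xi^i_\perp$, where
\[
\zeta_i=\frac{\langle q,\xi^i\rangle}{\sqrt{q^\top\Gamma'q}},\qquad
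\gamma'=\frac{\Gamma'q}{\sqrt{q^\top\Gamma'q}}=\gamma+\tO(\eps).
\]
The $\xi^i_\perp$ are centered, independent of the $\zeta_i$, and have covariance $\Gamma'-\gamma'\gamma'^\top$. The selected vector thus has mean $\mu_k\gamma'$ and covariance $\Gamma'+(v_k-1)\gamma'\gamma'^\top$.
\end{proof}

When $\Gamma$ is nonsingular, the whitened summands are also bounded in terms of $\|\Gamma^{-1}\|$ and the sample gradients, with no dependence on $N$. The argument then applies to $1\ll B\ll N$ as well.

\subsection{Path kernel formula under batch selection}

\begin{theorem}[Long-time formula for selected SGD]\label{thm:main}
Suppose that gradient descent with step $\eta$, started at $\Theta_0$, converges to a regular point $z_*\in\cM$. Consider a rule with parameters $(\mu,v,\alpha)$, and its \emph{slow flow}
\begin{equation}\label{eq:flow}
\dot Z_t=-\cT_{Z_t}[W(Z_t)],\quad Z_0=z_*,\qquad
W=K\cL^{-1}\bigl(\Gamma+(v-1)\gamma\gamma^\top\bigr)+2\alpha^2bb^\top .
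\end{equation}
Assume that $Z_t$ exists and is regular for $0\le t\le T$. Then there is $C$ such that, for all large $B$, with probability at least $1-1/B$,
\begin{equation}\label{eq:track}
\Theta_k=Z_{k\eta^2/B}+\tO(B^{-1/2})\qquad\text{for all }\ C\log B\le k\le TB/\eta^2 .
\end{equation}
On this event, for any fixed input $x$ and $t=k\eta^2/B$,
\begin{equation}\label{eq:formula}
\begin{aligned}
f(x,\Theta_k)=f(x,z_*)-\sum_{i,j}\int_0^tK^{ij}_{Z_s}(x)
\Bigl[\,&\underbrace{K\cL^{-1}(\Gamma)}_{\text{sampling term}}
+\underbrace{(v-1)K\cL^{-1}(\gamma\gamma^\top)}_{\text{selection term}}\\
&+\underbrace{2\alpha^2bb^\top}_{\text{alternation term}}\Bigr]_{ij}(Z_s)\,ds+\tO(B^{-1/2}).
\end{aligned}
\end{equation}
The flow does not involve $\mu$. In particular, the flat rule and the sharp rule follow the same limiting path.
\end{theorem}

\begin{proof}
\emph{Step 1: truncation and initial phase.}
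Modify the algorithm as follows. If some candidate gradient differs from $\nabla L(\Theta_k)$ by more than $\eps\Lambda$, take a full gradient step, so that $\xi_k=0$. On a fixed compact set, this has conditional probability $O(e^{-c\Lambda^2})$. The modification therefore preserves Lemma~\ref{lem:moments}, and the probability that it occurs during $O(B)$ steps in that set is $O(B^{-2})$. It suffices to study the modified process.

Let $\bar\Theta_k\to z_*$ be the gradient descent iterates. We have $\nabla h(F)=F+O(|F|^2)$ and $\|I-\eta K(z_*)\|<1$. By Lemma~\ref{lem:step}, $F(\bar\Theta_k)$ decays geometrically, and hence so do the steps. Thus $|\bar\Theta_k-z_*|\le C\vartheta^k$ for some $\vartheta<1$. Since $\|I-\eta\nabla^2L(z_*)\|\le1$, the distance $d_k=|\Theta_k-\bar\Theta_k|$ satisfies
\[
d_{k+1}\le(1+C\vartheta^k+Cd_k)\,d_k+\eta\eps\Lambda
\]
as long as $d_k\le1$. Choose an even $k_0=O(\Lambda)$ with $\vartheta^{k_0}\le\eps$. By induction, $d_k=O(k\eps\Lambda)$ for $k\le k_0$, so $\Theta_{k_0}=z_*+O(\eps\Lambda^2)$. We restart the index at $k_0$. This shifts the time in~\eqref{eq:track} by only $\tO(\eps^2)$.

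\emph{Step 2: fast and slow variables.}
Let $\cN$ be a compact neighborhood of $Z_{[0,T]}$ in the set of regular points. Put
\[
z_k=\Pi(\Theta_k),\qquad \rho_k=F(\Theta_k)/\eps,\qquad g_k=\rho_k+\xi_k .
\]
Let $\tau$ be the first $k$ with $z_k\notin\cN$, capped at $\lfloor TB/\eta^2\rfloor$. Below, $K,\gamma,b,\cL$ are evaluated at $z_k$. The norm $\|I-\eta K\|$ is bounded away from $1$ on $\cN$. Lemma~\ref{lem:step} therefore gives inductively $|\rho_{k+1}|\le\vartheta'|\rho_k|+O(\Lambda)$ for $k<\tau$, with $\vartheta'<1$. Hence $\rho_k=\tO(1)$ and $\Theta_k-z_k=\tO(\eps)$ for $k\le\tau$. The same lemma now yields
\begin{align}
\rho_{k+1}&=\rho_k-\eta Kg_k+\tO(\eps),\label{eq:fast}\\
z_{k+1}&=z_k-\eta\eps^2\,\cT_{z_k}\bigl[g_k\rho_k^\top K^{-1}\bigr]+\tO(\eps^3).\label{eq:slow}
\end{align}
In particular, $z_{k+1}-z_k=\tO(\eps^2)$. It remains to average $g_k\rho_k^\top$.

\emph{Step 3: negligible sequences.}
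Write $Y_k\simeq0$ if, for each smooth function $\phi$ on the regular set,
\[
\max_{n\le\tau}\Bigl|\sum_{k<n}\phi(z_k)Y_k\Bigr|=\tO(\eps^{-1})\quad\text{with probability }1-O(B^{-2}).
\]
Write $Y_k\simeq Y_k'$ if $Y_k-Y_k'\simeq0$. This relation is preserved by sums and by linear maps that depend smoothly on $z_k$. Since $\tau=O(\eps^{-2})$, we have $Y_k\simeq0$ in each of the following cases:
\begin{itemize}
\item[(a)] $Y_k=\tO(\eps)$;
\item[(b)] $Y_k=\tO(1)$ is a martingale difference, by the maximal Azuma inequality;
\item[(c)] $Y_k=A_{k+1}-A_k$ with $A_k=\tO(1)$, by summation by parts and $z_{k+1}-z_k=\tO(\eps^2)$.
\end{itemize}
By (c), $(-1)^k\simeq0$. By (a), (c) and~\eqref{eq:fast},
\begin{equation}\label{eq:gzero}
g_k\simeq0 .
\end{equation}
Let $\omega_k=\xi_k-\mu_k\gamma$ and $\Gamma_v=\Gamma+(v-1)\gamma\gamma^\top$. The difference $v_k-v$ is a multiple of $(-1)^k$. So Lemma~\ref{lem:moments}, with (a) and (b), gives
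\begin{equation}\label{eq:omega}
\omega_k\omega_k^\top\simeq\Gamma_v,\qquad
A_k\omega_k\simeq0\quad\text{for every $\cF_k$-measurable }A_k=\tO(1).
\end{equation}

\emph{Step 4: averaging.}
Remove from $\rho_k$ its response to the mean of the noise, by setting
\[
\hat\rho_k=\rho_k+\mu\gamma-(-1)^k\eta\alpha Kb .
\]
Since $\gamma+\eta Kb=2b$, we obtain from~\eqref{eq:fast}
\[
g_k=\hat\rho_k+\omega_k+2(-1)^k\alpha b,\qquad
\hat\rho_{k+1}=(I-\eta K)\hat\rho_k-\eta K\omega_k+\tO(\eps).
\]
Apply (c) to $(-1)^k\hat\rho_k$ and to $\hat\rho_k\hat\rho_k^\top$, and use~\eqref{eq:omega}. This gives
\[
(2I-\eta K)(-1)^k\hat\rho_k\simeq0,\qquad
\cL(\hat\rho_k\hat\rho_k^\top)\simeq\eta K\Gamma_vK .
\]
Both operators on the left are invertible, and $\cL$ commutes with $X\mapsto KXK$. Hence $(-1)^k\hat\rho_k\simeq0$ and $\hat\rho_k\hat\rho_k^\top\simeq\eta K\cL^{-1}(\Gamma_v)K$. Finally,
\begin{align*}
g_k\rho_k^\top
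&=\bigl(\hat\rho_k+\omega_k+2(-1)^k\alpha b\bigr)\bigl(\hat\rho_k+(-1)^k\eta\alpha Kb\bigr)^\top-\mu\,g_k\gamma^\top\\
&\simeq\eta K\cL^{-1}(\Gamma_v)K+2\eta\alpha^2bb^\top K=\eta WK,
\end{align*}
where~\eqref{eq:gzero} removes the term containing $\mu$. Summing~\eqref{eq:slow}, we get with probability $1-O(B^{-2})$
\[
z_n=z_*-\eta^2\eps^2\sum_{k<n}\cT_{z_k}[W(z_k)]+\tO(\eps),\qquad n\le\tau .
\]
The vector field is Lipschitz on $\cN$, so the discrete Gronwall inequality gives $z_n=Z_{n\eta^2\eps^2}+\tO(\eps)$ for $n\le\tau$. For large $B$ this excludes an exit from $\cN$, and~\eqref{eq:track} follows. The chain rule along $Z$ gives~\eqref{eq:formula}.
\end{proof}

The three terms in~\eqref{eq:formula} have distinct origins.
\begin{itemize}
\item \textit{Sampling term.} This is the drift of plain SGD. It is the counterpart, at a fixed learning rate, of the drift in~\cite{lwa}.
\item \textit{Selection term.} The rule multiplies the noise variance along $\gamma$ by $v$. The flat and sharp rules remove noise, and the coin rule adds it.
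\item \textit{Alternation term.} A constant bias only displaces the iterate from $\cM$, until the gradient of the loss balances it. This balance is~\eqref{eq:gzero}. A bias that changes sign is never balanced, and the resulting oscillation produces a drift.
\end{itemize}
If the model interpolates all the labels, then $\Gamma=0$ and $\E|\xi^i|^2=\tO(\eps^2)$. Lemma~\ref{lem:moments} then holds with $\gamma=0$, and the same proof gives~\eqref{eq:track} with $Z_t\equiv z_*$. In that case every rule stays near the minimum found by gradient descent.

\section{Implications for Sharpness and Sensitivity}\label{sec:impl}
We first compute the immediate effect of selection, and then compare the slow flows.

\subsection{The immediate effect is bounded}
\begin{proposition}\label{prop:short}
Let $\Theta_0=z$ be regular and let $\alpha=0$. For each fixed $k$,
\[
\E\,S(\Theta_k)=S(z)-\frac{\mu}{\sqrt B}\,q^\top K^{-1}\bigl(I-(I-\eta K)^k\bigr)\gamma+\tO(B^{-1}).
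\]
\end{proposition}
\begin{proof}
The first $k$ iterates are bounded uniformly in $B$, so the truncation in Step 1 changes the expectation by $O(B^{-2})$. By Lemma~\ref{lem:step} and~\eqref{eq:slow}, $\Theta_k=z+\eps J^\top K^{-1}\rho_k+\tO(\eps^2)$. By Lemma~\ref{lem:moments} and~\eqref{eq:fast}, $\E\rho_k=-\mu(I-(I-\eta K)^k)\gamma+\tO(\eps)$. Expanding $S$ at $z$ gives the claim.
\end{proof}
When $\Gamma$ is a multiple of the identity, $\gamma$ is a positive multiple of $q$. The flat rule then lowers the score at first and the sharp rule raises it, which is consistent with the short runs in~\cite{ghm2}. However, the coefficient of $B^{-1/2}$ is bounded in $k$, whereas the slow flow produces changes of order one.

\subsection{Selection near the stability threshold}
Networks are often trained with $\eta\lambda_1$ close to $2$~\cite{cohen}. In that regime the sign of the selection term does not depend on the architecture or on the score.

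\begin{proposition}\label{prop:edge}
Let $z\in\cM$ be regular for $\eta<2/\lambda_1$. Assume that $\lambda_1$ is a simple eigenvalue of $K$ with unit eigenvector $u$, that $P\nabla\lambda_1\ne0$, and that $\langle u,\gamma\rangle\ne0$. Set $\chi=\langle u,\gamma\rangle^2/(u^\top\Gamma u)\in(0,1]$ and $\Delta=2-\eta\lambda_1$. As $\Delta\downarrow0$, the slow flow at $z$ satisfies
\[
\dot\lambda_1=-\frac{u^\top\Gamma u\,|P\nabla\lambda_1|^2}{2\Delta}
\Bigl(1+(v-1)\chi+\frac{2\alpha^2\chi}{\Delta}\Bigr)\bigl(1+O(\Delta)\bigr).
\]
Consequently, for $m\ge3$ and all sufficiently small $\Delta$,
\[
\dot\lambda_1^{\,\mathrm{alternating}}<\dot\lambda_1^{\,\mathrm{coin}}<\dot\lambda_1^{\,\mathrm{plain}}<\dot\lambda_1^{\,\mathrm{flat}}=\dot\lambda_1^{\,\mathrm{sharp}}<0 .
\]
\end{proposition}
\begin{proof}
The eigenvalue of $\cL$ on $uu^\top$ is $\lambda_1\Delta$. Its other eigenvalues tend to $\lambda_i(1-\lambda_j/\lambda_1)+\lambda_j(1-\lambda_i/\lambda_1)$, which is positive for $(i,j)\neq(1,1)$. Therefore
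\[
K\cL^{-1}(\Gamma_v)=\frac{u^\top\Gamma u\,(1+(v-1)\chi)}{\Delta}\,uu^\top+O(1),\qquad
bb^\top=\frac{\chi\,u^\top\Gamma u}{\Delta^2}\,uu^\top+O(\Delta^{-1}).
\]
By~\eqref{eq:sym} and first-order perturbation of a simple eigenvalue, $\cT_z[uu^\top]=\frac12P\nabla\lambda_1$. Substitute these expressions in $\dot\lambda_1=-\langle P\nabla\lambda_1,\cT_z[W]\rangle$. The error is relative because $1+(v-1)\chi\ge\min(1,v)>0$. The ordering follows from Lemma~\ref{lem:order}.
\end{proof}
Thus each greedy rule flattens more slowly than plain SGD, yet mixing them flattens faster. By Theorem~\ref{thm:main}, the strict inequalities carry over to the actual iterates started at $z$. They hold for $\lambda_{\max}(\nabla^2L(\Theta_k))$ at $k=\lfloor tB/\eta^2\rfloor$, for small fixed $t>0$, with probability tending to one as $B\to\infty$.

\subsection{Deep diagonal networks and sensitivity of predictions}
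Let $f(x,\Theta)=\langle\beta(\Theta),x\rangle$ with $\beta_i(\Theta)=\prod_{l=1}^D\Theta_{il}$ and $D\ge2$. The data and the smooth loss are arbitrary. We only require that the loss, as a function of $\beta$, has a nondegenerate local minimizer $\beta^*$ with nonzero entries. Let $A$ be the positive square root of its Hessian at $\beta^*$. Assumption~\ref{ass} holds with $F=A(\beta-\beta^*)$. Writing $\kappa_i=|\nabla\beta_i|^2$, we have
\begin{equation}\label{eq:diag}
K=A\operatorname{diag}(\kappa_i)A,\qquad |\nabla_\Theta f(x,\Theta)|^2=\sum_ix_i^2\kappa_i .
\end{equation}
For small Gaussian perturbations of the parameters, the sensitivity measured in~\cite{ghm2} is proportional to $|\nabla_\Theta f(x,\Theta)|$ to leading order.

\begin{proposition}\label{prop:diag}
Let $m\ge3$. Suppose that $P\nabla\kappa_i\ne0$ and $(A\gamma)_i\ne0$ at $z_*$ for every $i$. Suppose also that, with $\eta=0$ in~\eqref{eq:flow}, the flows of the flat, plain and coin rules are regular on $[0,T]$, where $T>0$. Then, for all sufficiently small $\eta>0$, every nonzero Hessian eigenvalue at $Z_T$ is strictly larger under the flat rule than under plain SGD, and strictly smaller under the coin rule. The same holds for $|\nabla_\Theta f(x,Z_T)|$ at every $x\ne0$.
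\end{proposition}
\begin{proof}
The $\beta_i$ depend on disjoint blocks of parameters. Hence $P$ is block diagonal and $\nabla^2\beta_i\nabla\beta_j=0$ for $i\ne j$. It follows that
\[
\cT[W]=\frac14\sum_ic_i\,P\nabla\kappa_i,\qquad c_i=\bigl(A(W+W^\top)A\bigr)_{ii}.
\]
Under every rule, block $i$ therefore follows the same nonstationary gradient curve of $\kappa_i$, with clock $\frac14\int_0^tc_i\,ds$. The function $\kappa_i$ strictly decreases along this curve. For $\eta=\alpha=0$ we have $W+W^\top=\Gamma_v$, so
\[
c_i=(A\Gamma A)_{ii}+(v-1)(A\gamma)_i^2 .
\]
The first term is constant. At time $T$, the clock is thus strictly behind that of plain SGD if $v<1$, and strictly ahead if $v>1$. This gives $\kappa_i^{\mathrm{flat}}>\kappa_i^{\mathrm{plain}}>\kappa_i^{\mathrm{coin}}$ for all $i$. These inequalities persist for small $\eta$, by continuous dependence of the flow on $\eta$. The claims follow from~\eqref{eq:diag} and the min-max principle.
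\end{proof}

\section{An Exactly Solvable Example}\label{sec:example}
Selection changes the destination as well as the speed. Consider the linear network $f(x,\Theta)=a\langle w,x\rangle$, with $a\in\R$, $w\in\R^p$, $p\ge2$, and loss $\frac12(f-y^*)^2$. Take whitened data with isotropic noise:
\[
y_n^*=\langle\beta,x_n\rangle+\nu_n,\quad |\beta|=1,\quad
\frac1N\sum_nx_nx_n^\top=I,\quad\sum_n\nu_nx_n=0,\quad\frac1N\sum_n\nu_n^2x_nx_n^\top=\sigma^2I,
\]
where $\sigma>0$. For instance, take the $2p$ inputs $\pm\sqrt p\,\mathbf e_i$ and $\nu_n=\sigma$. Assumption~\ref{ass} holds with $F=aw-\beta$ and $\Gamma=\sigma^2I$.

Each branch of $\cM$ is parameterized by $s=\log|w|^2$. On it, $K=e^s\beta\beta^\top+e^{-s}I$, so $\lambda_1=2\cosh s$. For $0<\eta<1$, the sharpness of the stable minima thus fills the interval $[2,2/\eta)$.

\begin{theorem}[The selected minimum]\label{thm:example}
Let $S=\lambda_{\max}(\nabla^2L)$, $0<\eta<1$ and $\alpha=0$. From every minimum with $\eta\lambda_1<2$, the slow flow is regular for all time. Its sharpness converges to $\lambda^\infty(v)=2\cosh s_v$, where $s_v$ is the unique solution in $(0,\operatorname{arcosh}(1/\eta))$ of
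\begin{equation}\label{eq:final}
\frac{(2e^{s}-\eta)\sinh s}{1-\eta\cosh s}=\frac{p-1}{v}.
\end{equation}
The function $\lambda^\infty$ is strictly decreasing. In particular, the flat rule ends at a strictly sharper minimum than plain SGD. Moreover,
\[
\lim_{m\to\infty}\lambda^\infty_{\mathrm{flat}}=\frac2\eta,\qquad
\lim_{m\to\infty}\lambda^\infty_{\mathrm{coin}}=2 .
\]
\end{theorem}
\begin{proof}
The top eigenvalue is simple on $\cM$. Both $L$ and $S$ are invariant under orthogonal maps of $w$ that fix $\beta$. Hence $q=w\,\partial_aS+a\nabla_wS$ is parallel to $\beta$ on $\cM$.

A top eigenvector of the Hessian is $\mathbf n=J^\top\beta=(1/a,a\beta)$, and $|\mathbf n|^2=\lambda_1$. Along the line $\Theta+t\mathbf n$ we have $F=(\lambda_1t+t^2)\beta$, so $\nabla^3L[\mathbf n,\mathbf n,\mathbf n]=6\lambda_1$. Therefore
\[
\langle q,\beta\rangle=\langle\nabla S,\mathbf n\rangle=\nabla^3L[\mathbf n,\mathbf n,\mathbf n]/|\mathbf n|^2=6 .
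\]
Every stable minimum is thus regular, and $\gamma=\sigma\beta$.

The matrix $\Gamma_v=\sigma^2(I+(v-1)\beta\beta^\top)$ commutes with $K$. Hence $W=\Gamma_v(2I-\eta K)^{-1}$, which is symmetric. The eigenspaces of $K$ are constant on $\cM$, so~\eqref{eq:sym} turns~\eqref{eq:flow} into the gradient flow on $\cM$ of
\begin{equation}\label{eq:reg}
R(s)=-\frac{\sigma^2}{2\eta}\Bigl[v\log(2-2\eta\cosh s)+(p-1)\log(2-\eta e^{-s})\Bigr].
\end{equation}
This function is strictly convex on the interval $\{\eta\cosh s<1\}$, and it tends to $+\infty$ at both ends. The flow therefore stays in a compact subinterval and converges to the unique critical point.

We have $R'<0$ for $s\le0$, and the equation $R'=0$ is~\eqref{eq:final}. The left side of~\eqref{eq:final} increases strictly from $0$ to $\infty$ on $(0,\operatorname{arcosh}(1/\eta))$. So $\lambda^\infty$ decreases strictly from $2/\eta$ to $2$ as $v$ goes from $0$ to $\infty$. It remains to recall that $V_m<1$, $V_m\to0$ and $E_m\to\infty$.
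\end{proof}

For $v=1$, \eqref{eq:reg} is the label noise regularizer of Damian, Ma and Lee~\cite{damian}. Selection multiplies the penalty on the top eigenvalue by $v$ and leaves the others unchanged. The flat rule therefore weakens the penalty on the very quantity it is meant to reduce.

As $\eta\to0$, equation~\eqref{eq:final} becomes $e^{2s}=1+(p-1)/v$. Take $p=100$, and $m=20$ as in the regression experiment of~\cite{ghm2}, so that $E_m\approx1.867$ and $V_m\approx0.276$. The formula gives a final sharpness of about $10.1$ for plain SGD, $19.0$ for the flat and sharp rules, and $5.4$ for the coin rule.

\section{Conclusion}\label{sec:concl}
We have identified the long-time motion of SGD under curvature-guided batch selection. The preference for flat or sharp updates displaces the iterate by a bounded amount of order $B^{-1/2}$, and it disappears from the limiting path. The minimum is chosen by the variance of the selected batches and by changes in the preference. Greedy selection lowers this variance and can lead to sharper minima, while switching between the two extremes can lead to flatter ones.

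The explicit formula is a large-batch result, and the limits in Theorem~\ref{thm:example} are taken in the order $B$, then $t$, then $m$. We do not determine the sign of the selection term for a general model far from the stability threshold. Nor do we treat points where the top eigenvalue is multiple.

\appendix
\section{Equal drifts for every batch size}
The agreement of the two rules does not require large batches. Take the loss $\frac12(f-y^*)^2$, with $r=N$ and $F_n=N^{-1/2}(f(x_n,\Theta)-y_n^*)$. Fix $B\ge1$, $m$ and $\eta$. Each time a sample is drawn, add an independent Gaussian of mean zero and variance $\eps^2$ to its label. In this appendix $\eps$ denotes this noise level. As before, $z_k=\Pi(\Theta_k)$ and $\rho_k=F(\Theta_k)/\eps$.

\begin{theorem}\label{thm:small}
Let $\cN\subset\cM$ be compact, with $S$ smooth near $\cN$. Assume that $q_n\ne0$ and $\eta|\nabla_\Theta f(x_n,z)|^2<2$ for all $n$ and all $z\in\cN$. There is a continuous vector field $\Psi$ on $\cN$, the same for the flat and sharp rules, with the following property. Let $\Theta_0\in\cN$, and let $\tau$ be the exit time of $z_k$ from $\cN$, capped at $T/\eps^2$. Then, as $\eps\to0$,
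\[
\max_{k\le\tau}\Bigl(|\Theta_k-z_k|+\Bigl|z_k-\Theta_0+\eps^2\sum_{j<k}\Psi(z_j)\Bigr|\Bigr)\longrightarrow0\quad\text{in probability}.
\]
\end{theorem}

Thus the limiting paths of both rules solve $\dot Z=-\Psi(Z)$. We prove only continuity of $\Psi$, and we do not claim uniqueness for this equation. The proof follows the usual scheme of stochastic averaging~\cite{kushner}.

\begin{proof}
A candidate gradient equals $\eps J(\Theta_k)^\top g$ with $g=D\rho_k+\xi$. Here $D=\frac NB\sum_{n\in\cB}\mathbf e_n\mathbf e_n^\top$ and $\xi=\frac{\sqrt N}B\sum_{n\in\cB}\zeta\,\mathbf e_n$, with a fresh standard Gaussian $\zeta$ for each draw.

\emph{The frozen chain.}
Fix $z$ and consider the chain $\rho'=\rho-\eta Kg$. The vector $g$ maximizes $\langle q,g\rangle$ over the $m$ candidates for the flat rule, and minimizes it for the sharp rule. Ties have probability zero, since all $q_n\ne0$. The transition law is therefore weakly continuous in $(z,\rho)$. In the norm $\|\rho\|_z^2=\rho^\top K^{-1}\rho$,
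\[
\|\rho-\eta NK\mathbf e_n\mathbf e_n^\top\rho\|_z^2=\|\rho\|_z^2-\eta N(2-\eta NK_{nn})\langle\mathbf e_n,\rho\rangle^2,
\]
and $\eta NK_{nn}<2$ by hypothesis. By convexity, every matrix $I-\eta KD$ is nonexpansive. With probability $N^{-mB}$, all the drawn indices equal a given maximizer of $|\langle\mathbf e_n,\rho\rangle|$. In that case $I-\eta KD$ shrinks $\rho$ by a fixed factor, whichever candidate is selected. Hence, uniformly in $z$,
\begin{equation}\label{eq:lyap}
\E\|\rho'\|_z^4\le\vartheta\|\rho\|_z^4+C,\qquad\vartheta<1 .
\end{equation}
It follows that an invariant law $\pi_z$ exists, with uniformly bounded fourth moment.

To see that it is unique, consider the event that at step $n=1,\dots,N$ only index $n$ is drawn. On this event, the selected $g$ at step $n$ is a multiple of $\mathbf e_n$ whose coefficient has a positive conditional density on $\R$. Since $K$ is invertible, every $N$-step law dominates a measure with positive density on $\R^N$. No two invariant laws can then be mutually singular, which implies uniqueness.

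Let $\psi(z,\rho)=\eta\,\E\,\cT_z[g\rho^\top K^{-1}]$. This function is continuous, with quadratic growth in $\rho$. Set $\Psi(z)=\int\psi(z,\rho)\,d\pi_z(\rho)$. The reflection $(\rho,\xi)\mapsto(-\rho,-\xi)$ exchanges the flat and sharp chains and preserves $g\rho^\top$. So $\Psi$ is the same for both rules.

Suppose $z^l\to z$. Start the chain at $z^l$ from a point with $|\rho|\le R$, and average its first $l$ laws. By~\eqref{eq:lyap}, these averages have bounded fourth moments. By weak continuity, their limit points are invariant for the chain at $z$, so they converge to $\pi_z$. The same argument gives $\pi_{z^l}\to\pi_z$. Hence $\Psi$ is continuous. Also, the expected average of $\psi$ over $l$ steps is within $\delta_R(l)$ of $\Psi(z)$, uniformly for $z\in\cN$ and $|\rho|\le R$, where $\delta_R(l)\to0$ as $l\to\infty$.

\emph{The actual process.}
The hypotheses are open, so the preceding facts hold on a neighborhood of $\cN$ in $\cM$. Replace any Gaussian $\zeta$ with $|\zeta|>\log(1/\eps)$ by zero. With probability tending to one, this changes nothing.

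Divide time into blocks of fixed length $l$. Stop at the first block boundary where $z_k\notin\cN$ or $|\rho_k|>\eps^{-2/3}$, and call this time $\tau'$. Before $\tau'$, Lemma~\ref{lem:step} gives
\begin{align*}
\rho_{k+1}&=\rho_k-\eta Kg_k+O\bigl(\eps(|\rho_k|+|\xi_k|)^2\bigr),\\
z_{k+1}&=z_k-\eps^2Y_k+O\bigl(\eps^3(|\rho_k|+|\xi_k|)^3\bigr),\qquad Y_k=\eta\,\cT_{z_k}[g_k\rho_k^\top K^{-1}].
\end{align*}
The first error is $o(1)(|\rho_k|+|\xi_k|)$, and the norm $\|\cdot\|_{z_k}$ changes by a factor $1+o(1)$ at each step. So~\eqref{eq:lyap} persists with a slightly larger $\vartheta<1$. This gives $\E[|\rho_k|^4\mathbf 1_{k\le\tau'}]\le C$ for small $\eps$, with $C$ independent of $l$. The probability of stopping because of $\rho$ within $O(\eps^{-2})$ steps is then $O(\eps^{-2}\eps^{8/3})$. Up to $\tau'$ we have $|\Theta_k-z_k|=O(\eps^{1/3})$, and the expected sum of the cubic errors is $O(\eps)$.

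It remains to bound the partial sums of $\eps^2(Y_k-\Psi(z_k))\mathbf 1_{k<\tau'}$. The variables $(Y_k-\Psi(z_k))\mathbf 1_{k<\tau'}$ have bounded second moments. An incomplete final block is therefore negligible. By Doob's inequality, so is the martingale formed by the block sums minus their conditional means.

Consider a block that starts with $|\rho|\le R$. Since ties have probability zero, the block converges in law to the frozen chain as $\eps\to0$, along any convergent sequence of starting points. Its variables have bounded moments of all orders. Its conditional mean is thus at most $\eps^2l(\delta_R(l)+o(1))$, uniformly in the starting point. The event that a block starts with $|\rho|>R$ contributes $O(\eps^2lR^{-2})$ in expectation, by Cauchy--Schwarz. There are $O(\eps^{-2}/l)$ blocks. Letting $\eps\to0$, then $l\to\infty$, then $R\to\infty$ finishes the proof.
\end{proof}

\section{Lemmas}
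\begin{lemma}[One step near $\cM$]\label{lem:step}
Let $z$ range over a compact subset of $\cM$. Let $\Theta=z+\delta$ with $\delta$ normal to $\cM$ at $z$, and let $\Theta'=\Theta-\eta J(\Theta)^\top G$. Put $\varkappa=|F(\Theta)|+|G|$. For small $\delta$ and $G$, with $J$ and $K$ evaluated at $z$,
\begin{gather*}
\delta=J^\top K^{-1}F(\Theta)+O(|F(\Theta)|^2),\qquad
F(\Theta')=F(\Theta)-\eta KG+O(\varkappa^2),\\
\Pi(\Theta')=z-\eta\,\cT_z\bigl[G\,F(\Theta)^\top K^{-1}\bigr]+O(\varkappa^3).
\end{gather*}
\end{lemma}
\begin{proof}
The normal space is the range of $J^\top$, so $\delta=J^\top K^{-1}J\delta$. Together with $F(\Theta)=J\delta+O(|\delta|^2)$, this gives $|\delta|=O(|F(\Theta)|)$ and the first identity. The second is Taylor's formula.

For the third, the point $\widetilde\Theta=\Theta-\eta J(z)^\top G$ lies in the normal space through $z$, so $\Pi(\widetilde\Theta)=z$. Moreover,
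\[
\Theta'-\widetilde\Theta=-\eta\sum_iG_i\nabla^2F_i(z)\,\delta+O(\varkappa^3).
\]
On the segment joining these two points, $D\Pi=P+O(\varkappa)$. Substituting the first identity for $\delta$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:order}
We have $0<V_m<1$ for $m\ge2$, and $V_m+E_m^2>1$ for $m\ge3$.
\end{lemma}
\begin{proof}
The Gaussian Poincar\'e inequality states that $\operatorname{Var}\phi\le\E|\nabla\phi|^2$, with equality only for affine $\phi$. The maximum of $m\ge2$ coordinates is not affine, and its gradient has norm one almost everywhere. This proves the first claim.

Let $\zeta$ be a standard Gaussian with distribution function $\Phi$. By symmetry, $\E\zeta_{(1)}^2=\E[\zeta^2\phi(\zeta)]$, where $\phi=\frac m2\bigl(\Phi^{m-1}+(1-\Phi)^{m-1}\bigr)$ and $\E\phi(\zeta)=1$. For $m\ge3$, both $\zeta^2$ and $\phi(\zeta)$ increase strictly with $|\zeta|$. They are therefore positively correlated, so $\E\zeta_{(1)}^2>1$.
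\end{proof}

\end{document}
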